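# Extra Rangers for Community-Participated Patrol: Tight Exponents for Low-Rank and Smooth Villager Effectiveness

Claude

*Autonomous unpublished manuscript*

## Abstract

In community-participated patrol, a conservation agency protects $n$ targets with rangers, whose effort is divisible, and villagers, who each stay at one target. Optimal deployment is NP-hard once villagers differ in effectiveness. We ask how many extra rangers a polynomial-time algorithm needs to match the optimal defender utility when effectiveness depends on both the villager and the target. Suppose that ranger effectiveness is bounded below by a constant. If the villagers' effectiveness matrix has fixed rank $k$, we show that $\widetilde O(n^{(k-1)/(k+1)})$ extra rangers suffice. If log-effectiveness is smooth of order $\alpha\in[1,2]$ in $k$ given villager features, with a fixed smoothness constant, then $\widetilde O(n^{(k-1)/(k-1+\alpha)})$ suffice. Unless P = NP, both exponents are optimal for every $k\ge2$, the second provided that the smoothness constant is at least 25. The algorithm is deterministic and handles general-sum payoffs.

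## 1 Introduction

Anti-poaching programs increasingly send local residents on patrol alongside professional rangers. Wu et al. (2025) model this practice as a Stackelberg security game, called *Resources Allocation of Community Participated Patrol* (RACPP). They solve it in polynomial time when villagers are identical, even if effectiveness varies with the terrain. They also prove that it is NP-hard when effectiveness varies with the villager, and they give no algorithm for that case.

In the field, the two kinds of variation occur together and interact. One villager may be good at finding snares on steep ground and another in dense vegetation. An agency facing this hard assignment problem has a remedy that is particular to the model: ranger effort can fill whatever gaps an imperfect assignment leaves. The cost of computational hardness can therefore be measured in rangers. How many more does an efficient planner need in order to do as well as an optimal one?

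We determine the exponent of this number when villagers are described by a fixed number $k$ of attributes. The table gives the results for ranger effectiveness bounded below by a constant. The models are stated in Definition 3.1, and $\widetilde O$ hides logarithmic factors in the numbers of targets and villagers.

| Villager effectiveness | Extra rangers that suffice | NP-hard for $k\ge2$ and any fixed $\eta>0$ |
|---|---|---|
| Rank $k$ | $\widetilde O\big(n^{\frac{k-1}{k+1}}\big)$ | $n^{\frac{k-1}{k+1}-\eta}$ |
| Smooth of order $\alpha\in[1,2]$ in $k$ features, with fixed constant $\Lambda$ | $\widetilde O\big(n^{\frac{k-1}{k-1+\alpha}}\big)$ | $n^{\frac{k-1}{k-1+\alpha}-\eta}$, if $\Lambda\ge25$ |

With two skills that combine linearly, for example, the exponent is $1/3$. The upper bounds lose no defender utility. In the hard instances, it is NP-hard even to distinguish zero loss from a loss greater than one.

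The natural approach is to treat villagers with similar attributes as identical. This gives the exponent $1-1/k$, which is our case $\alpha=1$. Our Trade-and-Round algorithm does better by first letting targets trade villagers until no trade benefits all participants. The remaining target–villager pairs obey a geometric constraint, which allows them to be split into unexpectedly few groups of interchangeable pairs. We then round a linear program while preserving only the group totals. The lower bound fills the same geometry with independent copies of a hard instance.

## 2 Related Work

Security games with divisible resources can be solved by linear programming or water-filling (Conitzer and Sandholm 2006; Kiekintveld et al. 2009). Wu et al. (2025) add indivisible villagers. We follow them in enumerating the attacked target and searching over its coverage. Jalota, Ostrovsky, and Pavone (2024) use resource augmentation in a different security game.

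Once the attacked target is fixed, our problem becomes a form of budgeted allocation. For unrestricted values, classical rounding loses up to one item per agent (Shmoys and Tardos 1993; Bezáková and Dani 2005), which here means $O(n)$ rangers. The unrestricted problem is APX-hard (Chakrabarty and Goel 2010). Low-rank matrices have been studied for multiplicative approximation of the makespan (Bhaskara et al. 2013; Chen et al. 2017). We know of no earlier tight bound on the total additive error for a fixed rank $k\ge2$.

When each item has one size for all agents, there are approximation schemes for extensible bin packing (Levin 2019) and additive schemes for load balancing (Buchem et al. 2020). Bin packing admits polylogarithmic additive error (Karmarkar and Karp 1982; Hoberg and Rothvoss 2017). Constant additive error is NP-hard (OpenAI 2026), and the configuration LP has gap $\Omega(\sqrt{\log n/\log\log n})$ (Ripatti 2026). Our outer loop follows the group-and-halve scheme of Karmarkar and Karp. For $k=1$ our bound is of the same polylogarithmic kind as theirs, so our main contribution concerns $k\ge2$.

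Three other ideas have earlier sources. Acyclicity of efficient fractional assignments appears in Bogomolnaia and Moulin (2001). Displacing a point by its normal vector is a device of Minty (1962), Dudley (1974), and Bronshtein and Ivanov (1975). Our hardness proof uses the average-free sets of Behrend (1946), which have also been used to combine instances in other reductions (Abboud et al. 2019).

## 3 Problem Formulation

There are $n$ targets, $m$ villagers, and $r^{\mathrm p}$ units of ranger effort. Villager $j$ has effectiveness $e_{ij}\in[0,1]$ on target $i$. One unit of ranger effort has effectiveness $e^{\mathrm p}_i>0$ there. We write
$$e^{\mathrm p}=\min_i e^{\mathrm p}_i,\qquad N=n+m,\qquad L=\lceil\log_2N\rceil .$$
All input numbers are rational.

A defender strategy consists of efforts $p_i\ge0$ and disjoint sets $V_i$ of villagers. The coverage of target $i$ is
$$c_i=\min\Big(e^{\mathrm p}_ip_i+\sum_{j\in V_i}e_{ij},\,1\Big).$$
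An attack on $i$ gives the defender and the attacker the utilities
$$U^{\mathrm d}_i=R^{\mathrm d}_ic_i+P^{\mathrm d}_i(1-c_i),\qquad U^{\mathrm a}_i=R^{\mathrm a}_i(1-c_i)+P^{\mathrm a}_ic_i,$$
where $R^{\mathrm d}_i\ge0\ge P^{\mathrm d}_i$ and $R^{\mathrm a}_i\ge0\ge P^{\mathrm a}_i$. The attacker best responds and breaks ties in the defender's favor. Let $\mathrm{OPT}$ be the largest defender utility subject to $\sum_ip_i\le r^{\mathrm p}$.

**Definition 3.1.** Fix an integer $k\ge1$.

- In the **rank model**, the matrix $(e_{ij})$ has rank at most $k$ over the reals. In this model we set $\alpha=2$.
- In the **smooth model**, we also fix rationals $\alpha\in[1,2]$ and $\Lambda\ge1$. All $e_{ij}$ are positive. The input includes features $a_j$ and slopes $g_{ij}$ in the unit ball of $\mathbb R^k$ such that, for all $i,j,j'$,
$$\big|\ln e_{ij'}-\ln e_{ij}-\Lambda\langle g_{ij},a_{j'}-a_j\rangle\big|\le\Lambda\big(|a_{j'}-a_j|^\alpha+N^{-2}\big).\tag{1}$$

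In both models, the **critical exponent** is
$$\theta=\frac{k-1}{k-1+\alpha}.$$

Condition (1) is a Taylor bound, and the term $N^{-2}$ allows for rounded input. The case $\alpha=1$ covers Lipschitz log-effectiveness, and $\alpha=2$ covers bounded first and second derivatives. Different targets may respond to the features in unrelated ways. The target-specific and villager-specific models of Wu et al. both have rank one. Constants in $O(\cdot)$ may depend on $k$, $\alpha$, and $\Lambda$.

## 4 Algorithms for RACPP with Heterogeneous Villagers

Section 4.1 reduces the game to an assignment problem, and Section 4.2 solves its linear relaxation. Section 4.3 establishes the geometric structure that Section 4.4 uses for rounding. The proofs are in Appendix A.

### 4.1 From Utility to Shortfall

**Definition 4.1.** Given demands $d_i\in[0,1]$, the **shortfall** of an assignment $(V_i)$ is the ranger effort needed to meet all demands:
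$$\sum_i\frac1{e^{\mathrm p}_i}\Big(d_i-\sum_{j\in V_i}e_{ij}\Big)^+ .$$

The attacked target and its coverage determine how much coverage every other target needs. It is therefore enough to approximate the minimum shortfall.

**Lemma 4.1.** *Suppose that, for any demands, we can find in polynomial time an assignment whose shortfall exceeds the minimum by at most a known amount $\Delta$. Then we can find in polynomial time a strategy with utility at least $\mathrm{OPT}$ and ranger effort at most $r^{\mathrm p}+\Delta+2/e^{\mathrm p}$.*

### 4.2 Linear Program Solution

We describe a team by the qualifications of its members and postpone the choice of actual people.

**Definition 4.2.** A **team** for target $i$ is a list of **slots**. Each slot $\sigma$ has a threshold $\tau_\sigma>0$, and we write $i(\sigma)=i$. The cost of the team is $(d_i-\sum_\sigma\tau_\sigma)^+/e^{\mathrm p}_i$.

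A **plan** gives each target a probability distribution over teams. Its cost is the sum of the expected costs. A target is **undecided** if at least two of its teams have positive probability.

Let $x_\sigma$ be the probability of the team containing $\sigma$. A **staffing** of the plan is a vector $y\ge0$ such that
$$\sum_jy_{\sigma j}=x_\sigma,\qquad \sum_\sigma y_{\sigma j}\le1,\qquad y_{\sigma j}>0\ \Rightarrow\ e_{i(\sigma)j}\ge\tau_\sigma .$$
A plan is **valid** if it has a staffing.

**Lemma 4.2.** *In polynomial time we can find a valid plan whose thresholds are at least $1/N$ and whose cost is at most the minimum shortfall plus $1/e^{\mathrm p}$.*

### 4.3 Trading Makes Villagers Interchangeable

**Definition 4.3.** A set $\mathcal Q$ of target–villager pairs is **efficient** if the villagers can be ordered so that $e_{ij'}\le e_{ij}$ whenever $(i,j)\in\mathcal Q$ and $j'$ precedes $j$.

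**Lemma 4.3.** *Let $y$ maximize $\sum_{\sigma,j}e_{i(\sigma)j}y_{\sigma j}$ among the staffings of a valid plan. Then $\{(i(\sigma),j):y_{\sigma j}>0\}$ is efficient, and a suitable order can be found in polynomial time.*

To see why efficiency helps, represent a pair by the villager's features $a$ and the direction $v$ in which the target's effectiveness increases. Consider the case $\alpha=2$. A target that tolerates a loss of $\delta^2$ allows $a$ to move by $\delta$ perpendicular to $v$, but only by $\delta^2$ along $v$. These moves form a thin plate of volume about $\delta^{k+1}$.

Plates centered at $a$ may cross at large angles, so their overlap does not make two pairs interchangeable. We center them at $a+v$ instead. Efficiency then forces overlapping plates to be almost parallel, and a volume argument bounds the number of groups.

**Lemma 4.4.** *Let $\delta\in(0,1]$ and $\rho\in[0,1]$. Consider a finite family of pairs $(a,v)\in\mathbb R^k\times\mathbb R^k$ with $|a|\le1$ and $|v|=\rho$. Suppose that any two members can be named $(a,v)$ and $(a',v')$ so that*
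$$\langle v,a'-a\rangle\le\tfrac14|a'-a|^2+\delta^2.\tag{2}$$
*Then the family can be partitioned into $O(\delta^{-k}+\rho\,\delta^{-k-1})$ groups such that any two members of a group, in either order, satisfy*
$$|a'-a|^2+|\langle v,a'-a\rangle|=O(\delta^2).$$
*The partition can be computed in polynomial time from coordinates given to precision $c\delta^2$, for a small constant $c>0$.*

A target may use many weak villagers, so we need to bound the *relative* loss of each substitution. In the smooth model we do this by working with logarithms. In the rank model we use efficiency a second time, to show that $O(L)$ coordinate systems suffice to normalize all pairs.

**Lemma 4.5.** *In either model there is a constant $C\ge1$ with the following property. Let $\mathcal Q$ be efficient, with its order given, and suppose that $e_{ij}\ge N^{-2}$ on $\mathcal Q$. For $\delta\in[1/N,1]$, we can partition $\mathcal Q$ in polynomial time into at most $CL\delta^{-(k-1+\alpha)}$ groups such that any two pairs $(i,j),(i',j')$ in one group satisfy*
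$$e_{ij'}\ge(1-CL\delta^\alpha)\,e_{ij}.$$

### 4.4 A Polynomial Algorithm: Trade-and-Round

Each iteration forms fewer groups than there are undecided targets. A basic solution that preserves the group totals then decides at least half of those targets.

> **Algorithm 1: Trade-and-Round**
>
> **Input:** An instance and demands $d_i$. **Output:** An assignment of villagers.
>
> 1. Compute the plan of Lemma 4.2. Add an empty team of probability zero to each target, and let $P$ be the total number of teams.
> 2. While the number $K$ of undecided targets is positive:
>    - **(a)** Let $\delta$ be the smallest integer power of two with $4CL\delta^{-(k-1+\alpha)}\le K$. Let $\varepsilon$ be the smallest integer power of two with $\varepsilon\ge CL\delta^\alpha$. If $\varepsilon>1/2$, go to Step 3.
>    - **(b)** Compute the staffing $y$ of Lemma 4.3. Apply Lemma 4.5 to the pairs that it uses at undecided targets.
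>    - **(c)** For each slot $\sigma$ of an undecided target with $x_\sigma>0$, and each group $\Gamma$, set $\phi_{\sigma\Gamma}=x_\sigma^{-1}\sum_{j:(i(\sigma),j)\in\Gamma}y_{\sigma j}$.
>    - **(d)** Consider the polytope of distributions for the undecided targets, on their current supports, that preserve the total cost and every total $M_\Gamma=\sum_\sigma x_\sigma\phi_{\sigma\Gamma}$. Here $\phi$ is held fixed. Move to a vertex.
>    - **(e)** Multiply all thresholds of these $K$ targets by $1-\varepsilon$.
>    - **(f)** Round all team probabilities down to multiples of $1/P$, and move the removed probability to the empty teams.
> 3. Give each undecided target the empty team.
> 4. Match the slots of the chosen teams to distinct villagers who meet their thresholds.

Step 2(f) serves only to keep the numbers short.

**Lemma 4.6.** *Suppose that an iteration starts from a valid plan with thresholds at least $N^{-2}$ and does not exit at Step 2(a). Then it ends with a valid plan that has at most $K/2$ undecided targets. The cost increases by at most $(K\varepsilon+1)/e^{\mathrm p}$.*

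The choice of $\delta$ gives $K\varepsilon=O(K^\theta L^2)$, and there are at most $L$ iterations. This yields our first main result.

**Theorem 4.1.** *In the rank model and in the smooth model, Algorithm 1 runs in polynomial time. Its shortfall exceeds the minimum by $O(n^\theta L^3/e^{\mathrm p})$. Consequently, a deterministic polynomial-time algorithm finds a strategy with defender utility at least $\mathrm{OPT}$ and total ranger effort at most*
$$r^{\mathrm p}+O\!\left(\frac{n^{\theta}\log^3N}{e^{\mathrm p}}\right).$$

## 5 Hardness with Fewer Rangers

The exponent in Theorem 4.1 cannot be lowered unless P = NP.

**Theorem 5.1.** *Fix $k\ge2$ and $\eta>0$. Consider the rank model, or the smooth model with $\Lambda\ge25$. It is NP-hard to distinguish the following cases:*

- *The defender can obtain utility $0$ without any rangers.*
- *Every strategy with ranger effort at most $n^{\theta-\eta}$ has utility less than $-1$.*

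*This holds even when every $e^{\mathrm p}_i$ equals $1$ and every $e_{ij}$ lies in $[0.1,0.2]$.*

The reduction makes many copies of one 3-Partition instance. At precision $\varepsilon$, we use $k-1$ dimensions to create about $\varepsilon^{-(k-1)/\alpha}$ specialties. A villager loses $\Omega(\varepsilon)$ effectiveness outside their own specialty. In the remaining dimension, an average-free set separates almost $1/\varepsilon$ copies within each specialty. If the instance has no solution, each copy forces a shortfall of roughly $\varepsilon$. The total is roughly $n\varepsilon\approx n^\theta$. Appendix B gives the proof.

## 6 Consequences for Practical Constraints

**Skills and terrain.** Suppose that each villager has $k$ skills and each target weights them linearly. Then the rank model applies. The case study of Wu et al. adjusts effectiveness by an additive terrain term. Combining this adjustment with individual ability gives $e_{ij}=e_j+b_i$, which has rank at most two. Thus $\widetilde O(n^{1/3}/e^{\mathrm p})$ extra rangers suffice for any number of terrain levels. Our lower bound concerns all rank-two matrices, and we do not claim it for this subfamily.

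**Nonlinear effectiveness.** Suppose that $e_{ij}$ is a logistic function of $k$ bounded features, with bounded coefficients chosen separately for each target. The matrix may have high rank, but it satisfies (1) with $\alpha=2$. The upper bound is therefore the same as for linear effectiveness.

**The size of the ranger force.** Let $e^{\mathrm p}$ be bounded below by a constant, and let $r^{\mathrm p}=\lfloor n^\kappa\rfloor$ for a fixed $\kappa\ge0$. If $\kappa>\theta$ and $m$ is polynomial in $n$, then enlarging the force by a factor $1+o(1)$ lets us match $\mathrm{OPT}$ in polynomial time. If $\kappa<\theta$, then under the assumptions of Theorem 5.1 even a factor $n^{(\theta-\kappa)/2}$ is insufficient, unless P = NP.

Our results determine the exponent and leave lower-order factors open. For $k=1$, we prove a polylogarithmic upper bound and no lower bound.

## A Missing Proofs in Section 4

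### A.1 Proof of Lemma 4.1

Fix a target $i^*$, and put $u(c)=R^{\mathrm a}_{i^*}(1-c)+P^{\mathrm a}_{i^*}c$. Let $c_{\max}$ be the largest $c\in[0,1]$ with $u(c)\ge\max_iP^{\mathrm a}_i$. It exists because $u(0)\ge0$.

For $c\le c_{\max}$ and $i\ne i^*$, the least coverage that ensures $U^{\mathrm a}_i\le u(c)$ is
$$d_i(c)=\frac{(R^{\mathrm a}_i-u(c))^+}{R^{\mathrm a}_i-P^{\mathrm a}_i}\in[0,1],$$
read as $0$ if the denominator vanishes. Put $d_{i^*}(c)=0$. These functions are nondecreasing, and their Lipschitz constants have polynomially many bits.

Call $c$ *accepted* if the assumed algorithm, run on $d(c)$, returns shortfall at most $r^{\mathrm p}+\Delta$. If $0$ is rejected, skip $i^*$. Otherwise, if $c_{\max}$ is accepted, set $c^-=c^+=c_{\max}$. In the remaining case, bisect while maintaining an accepted $c^-$ and a rejected $c^+>c^-$, until
$$\sum_i\big(d_i(c^+)-d_i(c^-)\big)\le1 .$$
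This takes polynomially many steps.

Take the assignment found for $c^-$ and remove all villagers from $i^*$. Use rangers to give $i^*$ coverage exactly $c^+$ and every other target coverage at least $d_i(c^+)$. The effort is at most $r^{\mathrm p}+\Delta+2/e^{\mathrm p}$. Target $i^*$ is a best response, so the defender receives at least the value of $U^{\mathrm d}_{i^*}$ at coverage $c^+$. Return the best strategy over all $i^*$.

Suppose that an optimal strategy induces an attack on $i^*$ at coverage $c^*$. Then $c^*\le c_{\max}$, and its assignment has shortfall at most $r^{\mathrm p}$ for $d(c)$ whenever $c\le c^*$. Every such $c$ is therefore accepted. Hence $i^*$ is not skipped and $c^+\ge c^*$. Since $U^{\mathrm d}_{i^*}$ is nondecreasing in coverage, the returned utility is at least $\mathrm{OPT}$. ∎

### A.2 Proof of Lemma 4.2

Let $\hat e_{ij}=\lfloor Ne_{ij}\rfloor/N$. For each target $i$, build an acyclic graph on the nodes $0,1/N,\dots,1$. For each node $s<1$ and each $\tau\in\{1/N,\dots,1\}$, it has an arc labeled $\tau$ from $s$ to $\min(s+\tau,1)$. One unit of flow starts at $0$. Flow may end at any node $s$, at cost $(d_i-s)^+/e^{\mathrm p}_i$ per unit.

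Add variables $z_{ij}\ge0$ with $\sum_iz_{ij}\le1$. Require the total flow on the arcs of target $i$ labeled $\tau$ to equal $\sum_{j:\hat e_{ij}=\tau}z_{ij}$. Minimizing the total cost is a linear program of polynomial size.

Every assignment gives a feasible solution. At target $i$, follow the positive values $\hat e_{ij}$ for $j\in V_i$ until they run out or node $1$ is reached, and set $z_{ij}=1$ for the villagers used. Rounding loses at most $m/N\le1$ coverage in total. The LP value is thus at most the minimum shortfall plus $1/e^{\mathrm p}$.

Decompose an optimal flow into polynomially many paths, and regard the labels on each path as the thresholds of a team. Since $d_i\le1$, the resulting plan has the same cost. The slots of target $i$ with threshold $\tau$ have total probability $\sum_{j:\hat e_{ij}=\tau}z_{ij}$. Dividing these $z_{ij}$ proportionally among those slots gives a staffing. ∎

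### A.3 Proof of Lemma 4.3

Draw an arc $j\to j'$ whenever some slot $\sigma$ has $y_{\sigma j}>0$ and $e_{i(\sigma)j'}>e_{i(\sigma)j}$.

Suppose that there is a simple directed cycle. For each of its arcs, move the same small amount from $y_{\sigma j}$ to $y_{\sigma j'}$, using a slot $\sigma$ that defines the arc. All slot totals and villager totals are unchanged, and all thresholds are still met. The objective strictly increases, which is a contradiction.

The graph is therefore acyclic. In a topological order, if $j'$ precedes $j$, there is no arc $j\to j'$. This is the required property. ∎

### A.4 Proof of Lemma 4.4

Associate with each member $(a,v)$ the plate
$$\Pi(a,v)=\{z:\ |z-a-v|\le\delta,\ \ |\langle v,z-a-v\rangle|\le\delta^2\}.$$
It lies in the ball of radius $3$ about the origin. It contains a box with $k-1$ half-sides $\delta/\sqrt k$ and one half-side $\min(\delta,\delta^2/\rho)/\sqrt k$, where $\delta^2/0=\infty$. Hence any collection of disjoint plates has $O(\delta^{-k}+\rho\,\delta^{-k-1})$ members.

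**Intersecting plates come from close pairs.** Suppose that $z$ lies in the plates of two members, named as in (2). Put
$$s=a'-a,\qquad t=v'-v,\qquad w=z-a-v,\qquad w'=z-a'-v'.$$
Then $s+t=w-w'$, so $|s|\le|t|+2\delta$. Moreover,
$$\langle v,s+t\rangle=\langle v,w\rangle-\langle v',w'\rangle+\langle t,w'\rangle\ge-2\delta^2-\delta|t|.$$
Since $|v|=|v'|$, we have $\langle v,t\rangle=-|t|^2/2$. Combining these facts with (2) gives
$$\tfrac12|t|^2-\delta|t|-2\delta^2\ \le\ \langle v,s\rangle\ \le\ \tfrac14(|t|+2\delta)^2+\delta^2.\tag{3}$$
Thus $|t|^2\le8\delta|t|+16\delta^2$, which implies $|t|\le10\delta$ and $|s|\le12\delta$. Now (3) gives $|\langle v,s\rangle|\le37\delta^2$, and consequently $|\langle v',s\rangle|\le157\delta^2$.

Define
$$D\big((a,v),(a',v')\big)=|a'-a|^2+|v'-v|^2+|\langle v,a'-a\rangle|.$$
We have shown that members with intersecting plates satisfy $D\le401\delta^2$ in both orders.

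**Forming the groups.** Repeatedly choose an ungrouped member $q_0$ as a center. Put into its group every ungrouped $q$ with $D(q_0,q)\le401\delta^2$, and no $q$ with $D(q_0,q)>402\delta^2$. The gap between the two bounds lets us do this with approximate coordinates. The plates of the centers are disjoint, which bounds the number of groups.

Let $(a,v)$ and $(a',v')$ lie in the group with center $(a_0,v_0)$, and put $\xi=402\delta^2$. Then $|a'-a|\le2\sqrt\xi$, and
$$|\langle v,a'-a\rangle|\le|\langle v_0,a'-a_0\rangle|+|\langle v_0,a-a_0\rangle|+|v-v_0|\,|a'-a|\le4\xi .$$
This proves the lemma. ∎

### A.5 Proof of Lemma 4.5

We may assume that $\mathcal Q$ is nonempty.

**The rank model.** Let $k'\le k$ be the rank. Find, by enumeration, a $k'\times k'$ submatrix with largest absolute determinant. By Cramer's rule, every row of $(e_{ij})$ is a combination of the corresponding $k'$ rows with coefficients in $[-1,1]$. After padding with zeros, we obtain
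$$e_{ij}=\langle b_i,a_j\rangle,\qquad a_j,b_i\in\mathbb R^k,\qquad |a_j|,|b_i|\le\sqrt k .$$

Start with the matrix $G=I/(kN^4)$, and scan the villagers in the given order. If $a_j^\top G^{-1}a_j>1$, replace $G$ by $G+a_ja_j^\top$. Let $G_j$ be the matrix after villager $j$ is processed. An update changes the value $\lambda=a_j^\top G^{-1}a_j$ to $\lambda/(1+\lambda)$, so in every case
$$a_j^\top G_j^{-1}a_j\le1.$$
An update also multiplies $\det G$ by $1+\lambda>2$. All eigenvalues stay in $[1/(kN^4),\,1+kN]$, so the number $J$ of updates is $O(L)$. Split $\mathcal Q$ into at most $J+1$ classes according to $G_j$.

Fix a class with matrix $G$. For a pair $(i,j)$ in it, put $\beta=b_i/e_{ij}$, so that $|\beta|^2\le kN^4$. Each update contained in $G$ comes from a villager $j'$ who equals or precedes $j$. Efficiency and nonnegativity give $\langle\beta,a_{j'}\rangle=e_{ij'}/e_{ij}\in[0,1]$. Therefore
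$$\beta^\top G\beta\le1+J .$$

Represent the pair by
$$a=G^{-1/2}a_j,\qquad v=G^{1/2}\beta/|G^{1/2}\beta|.$$
Then $|a|\le1$ and $|v|=1$. If $(i',j')$ is another pair in the class, represented by $(a',v')$, then
$$\frac{e_{ij'}}{e_{ij}}-1=|G^{1/2}\beta|\,\langle v,a'-a\rangle.\tag{4}$$
The left side is nonpositive when $j'$ equals or precedes $j$, so (2) holds.

Lemma 4.4 with $\rho=1$ gives $O(\delta^{-k-1})$ groups per class. By (4), the relative loss within a group is $O(\sqrt L\,\delta^2)$. These are the required bounds for $\alpha=2$.

Finally, $|G^{1/2}\beta|\ge1$, because $\langle G^{1/2}\beta,a\rangle=1$. Together with the eigenvalue bounds, this lets us compute $a$ and $v$ to the required precision in polynomial time.

**The smooth model.** For a pair $(i,j)$, put $a=a_j$ and $g=g_{ij}$. Pairs with $|g|\le\delta$ form one class, in which we set $v=0$. Classify the others by the power of two $\gamma$ with $|g|/2<\gamma\le|g|$, and set
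$$v=\frac{\delta^{2-\alpha}\gamma}{4|g|}\,g .$$
There are $O(L)$ classes. Within each, $|v|$ has a common value $\rho\le\delta^{2-\alpha}\le1$.

Take two pairs in a class, with $j'$ equal to or preceding $j$, and write $s=a_{j'}-a_j$. Efficiency, (1), and $N^{-2}\le\delta^\alpha$ give
$$\langle g,s\rangle\le|s|^\alpha+\delta^\alpha\le\delta^{\alpha-2}|s|^2+2\delta^\alpha .$$
The second inequality follows by considering $|s|\le\delta$ and $|s|>\delta$ separately. Hence $\langle v,s\rangle\le|s|^2/4+\delta^2/2$, and (2) holds.

Since $\alpha\ge1$, Lemma 4.4 gives
$$O(\delta^{-k}+\delta^{2-\alpha}\delta^{-k-1})=O(\delta^{-(k-1+\alpha)})$$
groups per class.

Now take any two pairs in one group, in either order. We have $|s|=O(\delta)$. If $|g|\le\delta$, then $|\langle g,s\rangle|=O(\delta^2)$. Otherwise,
$$|\langle g,s\rangle|\le8\delta^{\alpha-2}|\langle v,s\rangle|=O(\delta^\alpha).$$
In both cases, (1) gives $\ln(e_{ij'}/e_{ij})\ge-O(\delta^\alpha)$. Thus $e_{ij'}\ge(1-O(\delta^\alpha))e_{ij}$. ∎

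### A.6 Proof of Lemma 4.6

Since $CL\delta^\alpha\le\varepsilon\le1/2$, we have $\delta\le1$. The choice of $\delta$ then gives $K\ge4$ and $\delta^{-1}\le K\le N$. Every pair used by $y$ has $e_{ij}\ge N^{-2}$, and a subset of an efficient set is efficient. Lemma 4.5 therefore applies and produces $H\le K/4$ groups.

**Progress.** The polytope in Step 2(d) is bounded and contains the current distributions. It is defined by nonnegativity and $K+H+1$ equations, so a vertex has at most $K+H+1$ positive coordinates. Each of the $K$ targets has at least one. Hence at most $H+1\le K/2$ targets remain undecided. Step 2(f) does not change a decided target.

**Validity.** Let $x'$ be the probabilities after Step 2(d). In this paragraph, $\sigma$ ranges over the slots considered in Step 2(c). The amount of villager $j$ used in group $\Gamma$ is
$$z_{\Gamma j}=\sum_{\sigma:(i(\sigma),j)\in\Gamma}y_{\sigma j},$$
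and $\sum_jz_{\Gamma j}=M_\Gamma>0$. Define
$$y'_{\sigma j}=\sum_\Gamma x'_\sigma\,\phi_{\sigma\Gamma}\,\frac{z_{\Gamma j}}{M_\Gamma},$$
and keep the staffing of all other slots. Since $\sum_\Gamma\phi_{\sigma\Gamma}=1$, we have $\sum_jy'_{\sigma j}=x'_\sigma$. Since every $M_\Gamma$ is preserved,
$$\sum_\sigma y'_{\sigma j}=\sum_\Gamma z_{\Gamma j}=\sum_\sigma y_{\sigma j}.$$
Thus no villager is overused.

Suppose that $y'_{\sigma j'}>0$, and let $i=i(\sigma)$. Then some group contains a pair $(i,j)$ with $y_{\sigma j}>0$ and a pair $(i',j')$. Lemma 4.5 gives
$$e_{ij'}\ge(1-\varepsilon)e_{ij}\ge(1-\varepsilon)\tau_\sigma .$$
Hence $y'$ is a staffing after Step 2(e). Step 2(f) only lowers the probabilities of nonempty teams, so it preserves validity.

**Cost.** Step 2(d) preserves the cost. For $S\ge0$ and $d\in[0,1]$,
$$(d-(1-\varepsilon)S)^+\le(d-S)^++\varepsilon .$$
Thus Step 2(e) adds at most $K\varepsilon/e^{\mathrm p}$. Step 2(f) moves total probability at most $1$, and so adds at most $1/e^{\mathrm p}$. ∎

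### A.7 Proof of Theorem 4.1

A completed iteration starts with $K\ge4$, at least halves $K$, and multiplies each threshold by at least $1/2$. By induction, there are at most $\log_2n$ completed iterations, and all thresholds stay at least $1/(Nn)\ge N^{-2}$. Lemma 4.6 therefore applies throughout.

Whenever Step 2(a) is executed, $\delta\le2(4CL/K)^{1/(k-1+\alpha)}$. Since $\alpha/(k-1+\alpha)=1-\theta$,
$$K\varepsilon=O\big(KL\,(L/K)^{1-\theta}\big)=O(n^\theta L^2).\tag{5}$$
The completed iterations thus add $O(n^\theta L^3/e^{\mathrm p})$ to the cost. If the loop exits because $\varepsilon>1/2$, Step 3 adds at most $K/e^{\mathrm p}<2K\varepsilon/e^{\mathrm p}$. This is also bounded by (5).

After Step 3, the plan is valid and each target has one team. Its staffing is a fractional bipartite matching that fills every slot of these teams. By Hall's theorem, the matching in Step 4 exists. The shortfall of the resulting assignment is at most the cost of the plan. Together with Lemma 4.2, this proves the shortfall bound.

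Each iteration solves two linear programs and computes one partition. After an iteration, all probabilities are multiples of $1/P$. Each threshold is its initial value times at most $L$ factors of $O(L)$ bits each. The staffing is recomputed from these data in the next iteration. All numbers therefore have polynomial length, and the running time is polynomial. The statement about the game follows from Lemma 4.1. ∎

## B Missing Proofs in Section 5

### B.1 Proof of Theorem 5.1

In 3-Partition, we are given integers $s_1,\dots,s_{3q}\in(T/4,T/2)$ with sum $qT$. The question is whether they can be split into $q$ triples of sum $T$. This is NP-hard even when the integer $T$ is written in unary (Garey and Johnson 1979). In this proof, constants may also depend on $\eta$.

**An average-free set.** Fix an even integer $\ell\ge8/\eta$. For an integer $B$ chosen below, put $Q=(3B)^{\ell/2}$. Among the vectors in $\{0,\dots,B-1\}^\ell$, keep those with the most frequent Euclidean norm, and read them as integers in base $3B$. There are at most $\ell B^2$ possible norms, so the resulting set $X\subseteq\{0,\dots,Q^2-1\}$ satisfies
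$$|X|\ge B^{\ell-2}/\ell=\Omega(Q^{2-\eta/2}).$$
Adding three members produces no carries, and the Euclidean ball is strictly convex. Hence, for members of $X$,
$$x_1+x_2+x_3=3x\quad\Longrightarrow\quad x_1=x_2=x_3=x.\tag{6}$$

**Specialties.** Let $W=\lfloor Q^{2/\alpha}\rfloor\ge Q$. A *specialty* is a point of the grid
$$\frac1{4kW}\{0,\dots,W-1\}^{k-1}.$$
Any two specialties satisfy $|z|^2\le1/64$ and $|z-z'|^2\le1/64$. We define an affinity $A$ with
$$A(z,z)=1,\qquad \frac{31}{32}\le A(z,z')\le1-\frac1{16k^2Q^2}\quad(z\ne z').\tag{7}$$

In the smooth model, let $A(z,z')$ equal the upper bound in (7) for all $z\ne z'$.

In the rank model, $W=Q$. Put $A(z,z')=\langle u(z),u(z')\rangle$, where
$$u(z)=\frac{(1-|z|^2,\ 2z)}{1+|z|^2}\in\mathbb Q^k .$$
Then (7) follows from the identity
$$1-\langle u(z),u(z')\rangle=\frac{2|z-z'|^2}{(1+|z|^2)(1+|z'|^2)}.$$

**Villagers and targets.** Let $Z=132TQ^2$. For every specialty $z$ and every $x\in X$, create a *copy* with $3q$ villagers and $q$ targets, all of specialty $z$. Its villagers have *strengths*
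$$\frac{2T(10Q^2+x)+s_l}{Z}\in\Big[\frac{20}{132},\frac{22}{132}\Big],\qquad l=1,\dots,3q.$$
Each of its targets has demand
$$\frac{6T(10Q^2+x)+T}{Z}\in\Big[\frac{60}{132},\frac{66}{132}\Big].$$
In each copy, total strength equals total demand. A villager $j$ with strength $t_j$ and specialty $z_j$ has effectiveness
$$e_{ij}=t_j\,A(z_i,z_j)\in[0.1,0.2]$$
on a target $i$ of specialty $z_i$. Set $e^{\mathrm p}_i=1$.

In the rank model, $e_{ij}=\langle u(z_i),t_ju(z_j)\rangle$, so the rank is at most $k$.

In the smooth model, take $a_j=(t_j,z_j)$ and $g_{ij}=(1/(\Lambda t_j),0,\dots,0)$. These vectors lie in the unit ball, and $|a_{j'}-a_j|\le1$. Since all strengths exceed $0.15$, Taylor's theorem gives
$$\Big|\ln t_{j'}-\ln t_j-\frac{t_{j'}-t_j}{t_j}\Big|\le23\,|a_{j'}-a_j|^\alpha .$$
The term $\ln A(z_i,z_{j'})-\ln A(z_i,z_j)$ vanishes if $z_j=z_{j'}$. Otherwise its absolute value is at most
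$$\frac1{8k^2Q^2}\le2(4kW)^{-\alpha}\le2|a_{j'}-a_j|^\alpha .$$
Thus (1) holds for every $\Lambda\ge25$.

**The shortfall.** If the 3-Partition instance has a solution, applying it in every copy meets every demand exactly.

Suppose that it has no solution, and consider any assignment. We may assume that all villagers are assigned to these targets, since adding a villager never increases the shortfall. Call a target *perfect* if all its villagers share its specialty and their strengths sum exactly to its demand.

The ranges of strengths and demands force a perfect target to have exactly three villagers. Multiply the equality by $Z$ and reduce modulo $2T$. The three numbers $s_l$ have sum congruent to $T$. This sum lies in $(3T/4,3T/2)$, so it equals $T$. The equality now reads $x_1+x_2+x_3=3x$. By (6), all three villagers belong to the target's own copy. If all targets in a copy were perfect, they would solve the 3-Partition instance. Hence every copy has an imperfect target.

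For target $i$, put $S_i=\sum_{j\in V_i}t_j$ and $E_i=\sum_{j\in V_i}e_{ij}\le S_i$. Define its deficit and its waste by
$$f_i=(d_i-E_i)^+,\qquad w_i=(S_i-E_i)+(E_i-d_i)^+ .$$
Both are nonnegative, and $w_i-f_i=S_i-d_i$. Total strength equals total demand, so $\sum_iw_i=\sum_if_i$.

If target $i$ has a villager of another specialty, then (7) gives
$$w_i\ge\frac{20}{132}\cdot\frac1{16k^2Q^2}\ge\frac1{k^2Z}.$$
If it is imperfect and has no such villager, then $E_i$ and $d_i$ are distinct multiples of $1/Z$, so $f_i+w_i\ge1/Z$. There are $W^{k-1}|X|$ copies. The shortfall therefore satisfies
$$\sum_if_i=\frac12\sum_i(f_i+w_i)\ge\frac{W^{k-1}|X|}{2k^2Z}=\Omega\!\left(\frac{W^{k-1}Q^{-\eta/2}}{T}\right).\tag{8}$$

**The size of the instance.** We add one more target below, so $n=qW^{k-1}|X|+1$. Then
$$Q\le n\le2q\,Q^{2(k-1+\alpha)/\alpha}.$$
It follows that $n^\theta\le2q\,Q^{2(k-1)/\alpha}\le2q(2W)^{k-1}$ and $n^{-\eta}\le Q^{-\eta}$. The ratio of (8) to $n^{\theta-\eta}$ is thus $\Omega(Q^{\eta/2}/(qT))$. Choose $B$, polynomially large in $qT$, so that this ratio exceeds one. The construction then has polynomial size. In the negative case, every assignment has shortfall greater than $n^{\theta-\eta}$.

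**The payoffs.** Give each target constructed so far the payoffs
$$R^{\mathrm a}_i=d_i,\qquad P^{\mathrm a}_i=d_i-1,\qquad R^{\mathrm d}_i=0,\qquad P^{\mathrm d}_i=-2 .$$
Then $U^{\mathrm a}_i=d_i-c_i$. Add one target whose four payoffs are zero. Copy its effectiveness values, and its slopes in the smooth model, from any existing target. This preserves the assumptions of either model.

In the positive case, villagers alone achieve $c_i=d_i$ on all the original targets. The attacker is indifferent among all targets, and tie-breaking gives the defender utility $0$.

In the negative case, any strategy with ranger effort at most $n^{\theta-\eta}$ leaves some target with $c_i<d_i$. The attacker can then obtain positive utility, so every best response is a target with $c_i<d_i\le1/2$. The defender receives $-2(1-c_i)<-1$. ∎
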